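# Acceleration from Stability: Algorithms and Lower Bounds for Arbitrary Matrix Formulas

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how many matrix-vector products are needed to apply $F(A_1,\dots,A_m)$ to a vector, where $0\preceq A_i\preceq I$ and $F$ is a formula made of sums, products and inverses. Fast methods for CCA and generalized eigenvectors evaluate such formulas by nesting solvers, so their costs multiply across levels. We show that the cost is governed by the stability of the final answer.

Let $F$ have size $s$, and let it be defined with norm at most $1$ on all such inputs. If perturbing the square-root factors of the inputs by $\delta\le\varepsilon$ changes $F$ by at most $\varepsilon$, then one loop with $O(s/\delta)$ products achieves error $3\varepsilon$. If some perturbation of size $\delta$ changes $F$ by $3\varepsilon$, then in high dimension every randomized algorithm with error $\varepsilon$ needs $\Omega(\varepsilon/\delta)$ products. We also give linearly convergent and variance-reduced versions, and bounds on the number of rounds for problems that have no formula. The algorithms use exact arithmetic and hard-wired constants that depend on the problem but not on the input or its dimension.

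## 1 Introduction

Many tasks in data analysis amount to computing
$$F(A_1,\dots,A_m)\,b,$$
where $b$ is a vector and the $A_i$ are large positive semidefinite (PSD) matrices that we can only afford to multiply by vectors. Ridge regression is the case $F(A)=\mu(A+\mu I)^{-1}$. Generalized eigenvectors (GenEV) and canonical correlation analysis (CCA) are computed by applying a spectral filter to $B^{-1}A$.

Allen-Zhu and Li [1] gave *doubly-accelerated* methods for GenEV and CCA. An outer loop runs for $\widetilde O(1/\sqrt{\mathsf{gap}})$ steps, and each step calls an inner solver costing $\widetilde O(\sqrt\kappa)$ products. Their work is organized around three goals: acceleration, gap-freeness and stochasticity. We ask how far these goals can be met for an arbitrary $F$.

### Challenge 1: Acceleration

With $h$ nested inverses, each of condition number $\kappa$, the same design costs $\kappa^{h/2}$ products. Is this necessary? Which property of $F$ determines its best rate?

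### Challenge 2: Gap-Freeness

A formula may pass through badly conditioned matrices and still have a well-behaved value. Can its cost be bounded without reference to any intermediate condition number or eigengap?

### Challenge 3: Stochasticity

Suppose each $A_i$ is an average of $n$ cheap matrices. A stochastic inner solver still makes a full pass in every outer step. The *doubly-stochastic* methods in [1, Section 1.2] avoid this for CCA. Can it be avoided for every formula?

### 1.1 Our Main Results

Write $A_i=X_i^*X_i$ and $I-A_i=Y_i^*Y_i$. Let $\omega(\delta)$ be the largest change in $F$, in spectral norm and over all dimensions, when these *factors* move by at most $\delta$ (Def. 2.2). The size of a formula is its number of occurrences of input matrices.

**Theorem 1.1.** *Let $F$ be a formula of size $s$ that is defined, with $\|F(A)\|\le1$, whenever $0\preceq A_i\preceq I$. Let $\delta,\varepsilon\in(0,1]$.*

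*(a) If $\omega(\delta)\le\varepsilon$ and $\delta\le\varepsilon$, a deterministic algorithm computes $F(A)b$ to error $3\varepsilon\|b\|$ with $O(s/\delta)$ products, storing $O(s)$ vectors.*

*(b) If $\omega(\delta)\ge3\varepsilon$, every randomized algorithm that achieves error $\varepsilon\|b\|$ with probability $2/3$ in all large dimensions needs at least $\varepsilon/(36\delta)$ products.*

So the matrix-vector complexity of such a formula is the reciprocal of the noise it tolerates. The two bounds differ by a factor $O(s/\varepsilon)$ and a constant factor in the accuracy.

The square roots of accelerated methods arise because the noise is added to the factors. For ridge regression, $\omega(\delta)\le\delta/\sqrt\mu$ and $\omega(\sqrt\mu)\ge1/2$, which gives the rate $1/\sqrt\mu$. Shift-and-invert for GenEV inverts a matrix of condition number $O(\kappa/\mathsf{gap})$, which gives the rate $\sqrt{\kappa/\mathsf{gap}}$.

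Our algorithm, `FlatLS`, also works under a promise on the inputs. It has two further guarantees.

- If $F$ stays defined and bounded under *non-Hermitian* perturbations of size $\delta$, then $O(s\delta^{-1}\log(1/\varepsilon))$ products suffice (Theorem 4.2).
- For a constant number of inputs that are averages of $n$ matrices, the cost $n/\delta$ drops to $\widetilde O(n+n^{3/4}/\delta)$. It drops to $\widetilde O(n+\sqrt n/\delta)$ when the summands are PSD (Theorem 4.3).

Table 1 lists three consequences. Each follows from a short perturbation estimate.

| Task | Nested solvers | This paper |
|---|---|---|
| Sums and inverses of matrices with spectrum in $[1/\kappa,1]$, depth $h$ | $\widetilde O(s\,\kappa^{h/2})$ | $\widetilde O(s\sqrt\kappa)$, Cor. 6.1 |
| A fixed expression with $h$ nested matrix absolute values | $\widetilde O(\varepsilon^{-h})$ | $\widetilde O(1/\varepsilon)$, Cor. 6.2 |
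| Projection onto all canonical directions above a threshold, with gap $\gamma$ | time $\widetilde O\big(nd\cdot\frac{1+\sqrt{\kappa'/n}}{\gamma}\big)$ | time $\widetilde O\big(nd\cdot(1+\frac{\sqrt{\kappa'/n}}{\gamma})\big)$, Cor. 6.3 |

Table 1: Comparison with the nested design of [1, 2]. The first two rows count products. Special cases of these rows also have methods tailored to them.

**Limitations.** `FlatLS` contains $O(s^2)$ constants that depend on the formula, the promise and the accuracy. We prove that they exist, but give no general procedure for finding them. For CCA we give them explicitly. All algorithms assume exact arithmetic. The lower bound applies to problems defined on all inputs, and it does not say how large the dimension must be.

### 1.2 Our Side Results on Problems Without a Formula

For any $F$ that respects direct sums and unitary changes of basis, $R$ *rounds* of products achieve error $\frac12\omega\big(\frac{\pi}{2(R+1)}\big)$ (Theorem 3.1). The number of products is independent of the dimension, although it may be exponential in $R$.

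Our lower bound also holds for rounds, as long as $o(d)$ products are made in dimension $d$. So wide blocks help little for the formulas in Theorem 1.1. If $R\ge1$ such rounds achieve error $\varepsilon\le1/3$, then $O(sR/\varepsilon)$ single products achieve error $9\varepsilon$.

### 1.3 Other Related Works

Matrix-vector lower bounds are known for eigenvectors, linear systems and low-rank approximation of a single matrix [3, 4, 5, 6, 7]. Our reduction from adaptive algorithms to polynomials adapts the random-rotation method of [8, 6, 9] to several matrices.

Theorems 3.1 and 3.2 are noncommutative forms of the theorems of Jackson and Bernstein. For one Hermitian matrix, the link between polynomial approximation and perturbation is developed in [10]. The conjugation in our proof of Theorem 3.1 is in the spirit of Combes and Thomas [11].

The closest general result we know is the adversary bound for quantum queries [12, 13, 14]. It implements a unitary that depends on unitary oracles with $O(L/\varepsilon^2)$ queries, where $L$ is a factorization norm akin to a Lipschitz constant. A quantum query corresponds to a round of unlimited width. That result therefore anticipates the Lipschitz case of Theorem 3.1, but it does not bound the number of classical products.

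`FlatLS` draws on several known ideas.

- Writing a formula as one block linear system is classical [15].
- Our multipliers are the $D$- and $(D,G)$-scalings of robust control, and the separation argument follows the proofs that these scalings are exact [16, 17, 18]. There they certify stability. We use them to build a well-conditioned system that approximates $F$.
- The deterministic solver is the Chebyshev method, see [19].
- The stochastic solver combines SVRG [20] with proximal iterations, as in [21, 22].

Corollary 6.3 extends to CCA the principal component projection of Jin and Sidford [22].

## 2 Preliminaries

We work over $\mathbb C$, so real inputs are a special case. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{Re}G=(G+G^*)/2$. The notation $\widetilde O$ hides polylogarithmic factors.

Let $\mathcal B$ be the set of tuples $A=(A_1,\dots,A_m)$, of any common dimension, with $0\preceq A_i\preceq I$.

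**Definition 2.1** (problem). A *promise* is a set $\mathcal P\subseteq\mathcal B$ closed under direct sums and simultaneous unitary conjugation. A *problem* assigns to each $A\in\mathcal P$ a matrix $F(A)$ of the same dimension, such that
$$\|F(A)\|\le1,\qquad F(A\oplus A')=F(A)\oplus F(A'),\qquad F(UAU^*)=UF(A)U^*$$
for every unitary $U$. It is *total* if $\mathcal P=\mathcal B$.

**Definition 2.2** (stability). For $0\preceq C,C'\preceq I$, let $\operatorname{dist}(C,C')$ be the infimum of $\max\{\|X-X'\|,\|Y-Y'\|\}$ over all rectangular factorizations
$$C=X^*X,\quad I-C=Y^*Y,\quad C'=X'^*X',\quad I-C'=Y'^*Y'.$$
Let $\omega(\delta_1,\dots,\delta_m)$ be the supremum of $\|F(A)-F(A')\|$ over $A,A'\in\mathcal P$ with $\operatorname{dist}(A_i,A_i')\le\delta_i$ for all $i$. We abbreviate $\omega(\delta,\dots,\delta)$ as $\omega(\delta)$.

**Definition 2.3** (formula). A *formula* is a tree whose leaves are inputs $A_i$ or scalar matrices, and whose gates are sums, products and inverses. Its *size* is its number of input leaves. It is *defined* at a tuple of square matrices if everything it inverts is invertible.

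An algorithm receives $b\in\mathbb C^d$ and may request products $A_ix$. A *round* is a batch of requests chosen before any of them is answered. An output $f$ has *error* $\varepsilon$ if $\|f-F(A)b\|\le\varepsilon\|b\|$. Our algorithms may contain constants that depend on $F$, $\mathcal P$ and the accuracy parameters.

**Fact 2.4** (Bernstein's inequality). *Let $g(t)=\sum_ke^{\mathrm i\lambda_kt}G_k$ be a finite sum with real frequencies $|\lambda_k|\le\lambda$. Then $\sup_{t\in\mathbb R}\|g'(t)\|\le\lambda\sup_{t\in\mathbb R}\|g(t)\|$.*

## 3 Rounds and Stability

The following theorems are proved in Appendix A. They allow a separate budget for each matrix.

**Theorem 3.1.** *For every problem $F$ and all integers $R_1,\dots,R_m\ge0$, a deterministic algorithm that uses $A_i$ in $R_i$ rounds achieves error*
$$\frac12\,\omega\Big(\frac{\pi}{2(R_1+1)},\dots,\frac{\pi}{2(R_m+1)}\Big).$$
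*It makes at most $2^{R_1+\dots+R_m}$ products. If all $R_i$ equal $R$, it has $R$ rounds in total.*

**Theorem 3.2.** *Let $F$ be total and $\varepsilon\le1$. Suppose that for all large $d$, some randomized algorithm achieves error $\varepsilon$ with probability $2/3$ on every $d$-dimensional input. Suppose it makes $o(d)$ products in at most $R$ rounds, of which at most $R_i$ use $A_i$. Then for all $\delta_1,\dots,\delta_m$,*
$$\omega(\delta_1,\dots,\delta_m)\le2\varepsilon+36\min\Big\{R\max_i\delta_i,\ \sum_iR_i\delta_i\Big\}.$$

An algorithm with $q$ products has at most $q$ rounds, so Theorem 1.1(b) follows.

## 4 FlatLS: Our Algorithm for Formulas

We first turn a formula of size $s$ into a network of linear equations. Give each node an input vector and an output vector, subject to these rules.

- A scalar leaf multiplies its input by that scalar.
- A sum passes its input to both children and adds their outputs.
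- A product $GH$ passes its input through $H$ and then through $G$.
- An inverse exchanges roles. Its input is its child's output, and its output is its child's input.
- A leaf $A_i$ consists of two *edges* in series, an *up* edge followed by a *down* edge. Each stands for $X_i=A_i^{1/2}$. Edge $j$ has input $z_j$ and output $y_j$, and for now we impose no relation between them.

The root has input $b$ and output $f$. Edges with the same label $i$ and the same direction form a *class*. Outputs of up edges and inputs of down edges with label $i$ have *type* $i$. All other vectors have type $0$.

The rules have scalar coefficients and never mix types. After eliminating the internal vectors, they say
$$\xi=(b,f,z,y)\in\Lambda\otimes\mathbb C^d,$$
where $\Lambda\subseteq\mathbb C^{4s+2}$ is a direct sum of one subspace per type. We write $Xz$ for the result of applying to each $z_j$ the matrix $X_i$ of its edge. Scalar matrices act on tuples of vectors by taking linear combinations.

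---

**Algorithm 1** `FlatLS`$(A,b)$

**Constants:** an orthogonal projector $P$ on $\mathbb C^{4s+2}$ that does not mix types, and a matrix $\Theta$ on $\mathbb C^{2s}$ with $\|\Theta\|\le1$ that does not mix classes.

1. For $w=(f,z)$, define $Mw=P(0,f,z,\Theta Xz)$. Let $c=-P(b,0,0,0)$.
2. Approximately solve $Mw=c$ using Lemma 5.2.
3. **Return** the component $f$ of $w$.

---

The square roots $X_i$ are never computed. A vector of type $i$ is always kept in the *implicit form* $X_iu$, with only $u$ stored. Passing from type $0$ to type $i$ is then free, and passing back costs one product with $A_i$. So applying $M$ or $M^*$ takes one round of at most $s$ products and $O(s^2d)$ other operations.

**Theorem 4.1** (gap-free). *Let $F$ be a formula of size $s$ with $\|F\|\le1$ on a promise $\mathcal P$, and let $0<\delta\le\varepsilon\le1$. Suppose that $F$ is defined at $A'$ and $\|F(A')-F(A)\|\le\varepsilon$ whenever $A\in\mathcal P$, $A'\in\mathcal B$ and $\max_i\operatorname{dist}(A_i,A_i')\le\delta$.*

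*Then a deterministic algorithm achieves error $3\varepsilon$ on $\mathcal P$ in $O(1/\delta)$ rounds. Each round takes $O(s)$ products and $O(s^2d)$ other operations, and $O(s)$ vectors are stored.*

Taking $\mathcal P=\mathcal B$ gives Theorem 1.1(a).

**Theorem 4.2** (linear convergence). *Let $F$ be a formula of size $s$ and let $\delta\le1$. Suppose that for every $A\in\mathcal P$, it is defined and has norm at most $1$ at every tuple*
$$\widetilde A_i=(A_i^{1/2}+E_i')(A_i^{1/2}+E_i),\qquad\|E_i\|,\|E_i'\|\le\delta.$$
*Then for every $\varepsilon\le1$, a deterministic algorithm achieves error $\varepsilon$ on $\mathcal P$ in $O(\delta^{-1}\log(2/\varepsilon))$ rounds of the same cost.*

**Theorem 4.3** (stochastic). *Let $m$ be constant and $A_i=\frac1n\sum_{l=1}^nA_{i,l}$, with Hermitian summands of norm at most $1$. Set $\theta=1/2$ if all summands are PSD, and $\theta=3/4$ otherwise. Then the error bound of Theorem 4.1 can be achieved in root mean square with*
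$$O\big((n+n^\theta/\delta)\log^2(2/\delta)\big)$$
*steps. Each step takes $O(s)$ products with summands and $O(s^2d)$ other operations. The same holds for Theorem 4.2 with an extra factor $\log(2/\varepsilon)$.*

## 5 Ideas Behind Theorems 4.1–4.3

### 5.1 From Stability to Conditioning

An approximate solution of the network leaves residuals $r=y-Xz$. Suppose that in each class, the Gram matrix of the residuals is at most $\delta^2$ times that of the $z_j$. Then $r$ can be explained by perturbing $X$ by $\delta$, and stability says that $f$ is accurate.

Gram matrices add under direct sums, so the possible values of these quantities form a convex set. A separating hyperplane then turns this implication into a single quadratic inequality. That inequality says that the network is well conditioned after a change of coordinates.

In Theorem 4.1, stability is assumed only for Hermitian inputs, and the original network may be nearly singular. The hyperplane then has an additional term. This term tells us how to modify the network so that it becomes well conditioned while its output moves by only $2\varepsilon$.

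We use two hypotheses, each required for all $A\in\mathcal P$.

- **(H1)** We have $\delta\le\varepsilon\le1$ and $\|F(A)\|\le1$. At every tuple $\widetilde A_i=(X_i+E_i)^*(X_i+E_i)$ with $\|E_i\|\le2\delta$, the formula is defined and $\|F(\widetilde A)-F(A)\|\le\varepsilon$.
- **(H2)** The hypothesis of Theorem 4.2 holds. In this case read $\varepsilon=2$ in Proposition 5.1.

**Proposition 5.1.** *Under (H1) or (H2) there are constants $P,\Theta$ such that the following hold for all $A\in\mathcal P$ and all $b$.*

*(i) The system $Mw=c$ has a solution $w_\star=(f_\star,z_\star)$ with $\|w_\star\|\le4\|b\|$ and $\|f_\star-F(A)b\|\le2\varepsilon\|b\|$. Under (H2), $f_\star=F(A)b$.*

*(ii) Every $w=(f,z)$ satisfies $\|f\|\le\frac{8\varepsilon}{\delta}\|Mw\|$ and $\|w\|\le\frac{20}{\delta}\|Mw\|$.*

### 5.2 Proofs of Theorems 4.1–4.3

We need two more ingredients. Proposition 5.1 and Lemma 5.3 are proved in Appendix B, and Lemma 5.2 in Appendix C.

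**Lemma 5.2.** *Let $\eta\in(0,1]$ and let $c=Mw_\star$ be given in implicit form. Then $O(1/\eta)$ applications of $M$ and $M^*$ find $w$, in implicit form, with $\|Mw-c\|\le\eta\|w_\star\|$.*

*In the setting of Theorem 4.3, with summands of norm $O(1)$, this bound can be achieved in root mean square with $O((n+n^\theta/\eta)\log^2(2/\eta))$ steps.*

The next lemma maps arbitrary perturbations of the factors back into $\mathcal B$.

**Lemma 5.3.** *Let $\Psi(C,C')=C\big(I+(C+C'-I)C\big)^{-1}$, so that $\Psi(C,I-C)=C$. There is an absolute constant $c_0\in(0,1)$ with the following property.*

*Let $0\preceq C\preceq I$ and $\delta\le1$, and let $\widetilde X,\widetilde Y$ be within $2c_0\delta$ of $C^{1/2},(I-C)^{1/2}$. Then $\widetilde C=\Psi(\widetilde X^*\widetilde X,\widetilde Y^*\widetilde Y)$ is defined, $0\preceq\widetilde C\preceq I$, and $\operatorname{dist}(C,\widetilde C)\le\delta$.*

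*Proof of Theorem 4.1.* Replace each leaf $A_i$ by $\Psi(A_i,A_i')$, where $A_i'$ is a new input promised to equal $I-A_i$. The new formula has size $4s$ and the same value. By Lemma 5.3 it satisfies (H1) with $\delta_0=c_0\delta$ in place of $\delta$.

Lemma 5.2 with $\eta=\delta_0/32$ gives $\|M(w-w_\star)\|\le\delta_0\|b\|/8$. By Proposition 5.1(ii), $\|f-f_\star\|\le\varepsilon\|b\|$. By (i), the total error is at most $3\varepsilon$. $\square$

*Proof of Theorem 4.2.* Start from $w=0$. Apply Lemma 5.2 with $\eta=\delta/40$ to the residual $c-Mw=M(w_\star-w)$, and add the result to $w$. By Proposition 5.1(ii), this halves $\|w-w_\star\|$. Repeat $\lceil\log_2(4/\varepsilon)\rceil$ times. $\square$

*Proof of Theorem 4.3.* Use the stochastic part of Lemma 5.2 in both proofs. The new inputs have summands $I-A_{i,l}$, which are PSD and have norm at most $2$. $\square$

## 6 Applications to Nested Problems and CCA

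The proofs are in Appendix D. The first two results show that the cost need not multiply across levels.

**Corollary 6.1** (nested inverses). *Let $F$ be a formula of size $s$ built from its inputs by sums, positive scalar multiples and inverses. If $I/\kappa\preceq A_i\preceq I$, then $O(s\sqrt\kappa\log(2\kappa/\varepsilon))$ products suffice to find $f$ with $\|f-F(A)b\|\le\varepsilon\|F(A)b\|$.*

**Corollary 6.2** (nested square roots). *Fix an expression built from scalars and the matrices $A_i^{1/2}$ by sums, products, adjoints and absolute values $|G|=(G^*G)^{1/2}$. On all of $\mathcal B$, it can be applied with error $\varepsilon$ using $\widetilde O(1/\varepsilon)$ products. The hidden factors depend on the expression.*

This covers, for example, the matrix $(A_1^{1/2}A_2A_1^{1/2})^{1/2}$ from optimal transport between Gaussians, even for singular covariances.

For CCA, let $(x_l,y_l)_{l\le n}$ be real samples of total dimension $d$, scaled so that $\|x_l\|^2+\|y_l\|^2\le1$. Let $S_{xx},S_{yy}$ be the covariances of the two views. Let $(\phi_i,\psi_i)$ be the canonical pairs and $\sigma_i$ their correlations. Restricting to the highly correlated directions is the dimension reduction used in multi-view regression [23].

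**Corollary 6.3** (canonical projection). *Suppose we are given $\kappa'$ with $S_{xx},S_{yy}\succeq I/\kappa'$, and $0<\gamma\le\tau\le1$ such that no $\sigma_i$ lies in $(\tau-\gamma,\tau+\gamma)$. For any real vector $v$, the projection*
$$\textstyle\sum_{\sigma_i>\tau}\phi_i\phi_i^\top S_{xx}v$$
*can be computed in time $\widetilde O\big(nd+d\sqrt{n\kappa'}/\gamma\big)$, with root mean square error $\varepsilon\|v\|_{S_{xx}}$ in the $S_{xx}$-norm.*

The time does not depend on the number of directions above the threshold. It is $\widetilde O(nd)$ once $n\ge\kappa'/\gamma^2$.

# Appendix

## A Proofs for Section 3

### A.1 One Polynomial for All Inputs

**Lemma A.1.** *Let $\mathcal V$ be a finite-dimensional space of noncommutative polynomials. Suppose that for every $A\in\mathcal P$ and unit $b$, some $p\in\mathcal V$ has $\|p(A)b-F(A)b\|\le\varepsilon$. Then a single $p\in\mathcal V$ has $\|p(A)-F(A)\|\le\varepsilon$ on all of $\mathcal P$.*

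*Proof.* Identify polynomials that agree on $\mathcal P$. Choose finitely many pairs $(A,b)$ such that no nonzero $p$ has $p(A)b=0$ on all of them. Consider any finite family $(A^j,b^j)$ containing these pairs, and put $g_j(p)=\|p(A^j)b^j-F(A^j)b^j\|^2$.

For a probability vector $\mu$, apply the hypothesis to $\bigoplus_jA^j$ and $\bigoplus_j\sqrt{\mu_j}\,b^j$. This gives $\inf_p\sum_j\mu_jg_j(p)\le\varepsilon^2$. The $g_j$ are convex, so the minimax theorem gives $\inf_p\max_jg_j(p)\le\varepsilon^2$.

Since $\max_jg_j$ is coercive, the set $\{p:\max_jg_j(p)\le\varepsilon^2\}$ is nonempty and compact. As the family varies, these sets have the finite intersection property, so they share a point. $\square$

### A.2 Proof of Theorem 3.1

Let $T=\prod_i(R_i+1)$ and $c_i=T/(R_i+1)$. The algorithm starts with the vector $b$. At time $t=1,\dots,T-1$, it multiplies all vectors obtained so far by every $A_i$ such that $c_i$ divides $t$. This respects the stated budgets.

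Let $K_t$ be the span of the vectors available after time $t$, and put $K_t=\mathbb C^d$ for $t\ge T$. Then $A_iK_t\subseteq K_{t+c_i}$. By Lemma A.1, it suffices to bound the distance from $F(A)b$ to $K_{T-1}$ for each fixed $A$ and unit $b$.

Let $N$ be the Hermitian matrix equal to $t$ on $K_t\cap K_{t-1}^\perp$ for $t=0,\dots,T$, where $K_{-1}=0$. Let $U=e^{\mathrm i\pi N/T}$. Then $Ub=b$, and $U=-I$ on $K_{T-1}^\perp$. Hence
$$\|(F(UAU^*)-F(A))b\|=\|(U-I)F(A)b\|\ge2\min_{x\in K_{T-1}}\|F(A)b-x\|.$$

It remains to show that $\operatorname{dist}(A_i,UA_iU^*)\le\pi c_i/(2T)$. Let $C$ be $A_i$ or $I-A_i$, and let $X=C^{1/2}$. Put $K'_t=XK_t$ for $t<T$ and $K_T'=\mathbb C^d$, and define $N'$ from these spaces as above.

We have $XK_t\subseteq K_t'$ and $X^*K'_t\subseteq K_{t+c_i}$. So the block of $X$ from level $t$ of $N$ to level $t'$ of $N'$ vanishes unless $t-c_i\le t'\le t$. Therefore
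$$X(\alpha)=e^{\mathrm i\alpha c_i/2}\,e^{\mathrm i\alpha N'}Xe^{-\mathrm i\alpha N}$$
has frequencies in $[-c_i/2,c_i/2]$ and norm at most $1$. By Fact 2.4, $\|X(\pi/T)-X\|\le\pi c_i/(2T)$. Finally, $X(\pi/T)^*X(\pi/T)=UCU^*$. $\square$

### A.3 Proof of Theorem 3.2

Let $\mathcal V$ be spanned by the words of length at most $R$ in which each $A_i$ occurs at most $R_i$ times.

**Step 1: from an algorithm to a polynomial.** Fix $A^0\in\mathcal B$ of dimension $D$ and a unit vector $b^0$. Let $\mathcal K=\{p(A^0)b^0:p\in\mathcal V\}$. Take $d=Dk$ and a Haar random unitary $U$ on $\mathbb C^D\otimes\mathbb C^k$. Run the algorithm on
$$A_i=U(A_i^0\otimes I_k)U^*,\qquad b=U(b^0\otimes e_1).$$

We reveal $U$ on a growing subspace $H$, which starts as the span of $b^0\otimes e_1$. Conditioned on the algorithm's coins and on everything revealed, $U$ is a uniformly random isometry from $H^\perp$ onto $(UH)^\perp$.

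In each round, first reveal $U^*x$ for each query vector $x$ in turn. A new direction, if there is one, is uniform in $H^\perp$. So we may generate it by projecting a fresh standard Gaussian vector $g$, and this adds $g$ to $H$. After all queries of the round are processed, add the vectors $(A_i^0\otimes I)U^*x$ to $H$ and reveal $U$ on them. This determines the answers. Treat the output $f$ as one last query with no answer.

With $q=o(d)$ products, we need at most $q+1$ independent Gaussians. View them as $D\times k$ matrices, and let $\mathcal E\subseteq\mathbb C^k$ be the span of all their rows. The space $\mathbb C^D\otimes\mathcal E$ is invariant under every $A_i^0\otimes I$. By induction on the rounds,
$$U^*f\in\mathcal K\otimes e_1+\mathbb C^D\otimes\mathcal E.$$
Let $Q$ be the projector onto $\mathcal E^\perp$. Applying $I\otimes Q$ gives
$$\|f-F(A)b\|\ge\|Qe_1\|\cdot\min_{x\in\mathcal K}\|F(A^0)b^0-x\|.$$

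The subspace $\mathcal E$ is uniformly random of dimension $o(k)$, so $\|Qe_1\|\to1$ in probability. The left side is at most $\varepsilon$ with probability $2/3$. Hence the minimum is at most $\varepsilon$. By Lemma A.1, some $p\in\mathcal V$ has $\|p-F\|\le\varepsilon$ on $\mathcal B$. In particular $\|p\|\le2$ there.

**Step 2: bounded polynomials are stable.** We claim that if isometries $Z,Z'$ satisfy $\|Z-Z'\|\le\eta$, then $Z'=e^{\mathrm iL}Z$ for a Hermitian $L$ with $\|L\|\le2\pi\eta$.

For $\eta\ge1/2$, any unitary taking $Z$ to $Z'$ will do. Otherwise let
$$W=Z'Z^*+(I-Z'Z'^*)(I-ZZ^*).$$
Then $\|W-I\|\le2\eta$, $WZ=Z'$ and $W^*WZ=Z$. So the unitary $W(W^*W)^{-1/2}$ takes $Z$ to $Z'$ and is within $4\eta$ of $I$. Its principal logarithm has norm at most $2\pi\eta$, which proves the claim.

Now take $A,A'$ whose factors differ by at most $\delta_i$. Stacking the two factors of each matrix gives isometries $Z_i,Z_i'$ within distance $\sqrt2\delta_i$. Let $L_i$ come from the claim, and let $\Pi_i$ project onto the upper block. The path
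$$A_i(t)=Z_i^*e^{-\mathrm itL_i}\Pi_ie^{\mathrm itL_i}Z_i$$
stays in $\mathcal B$ for all real $t$, with $A(0)=A$ and $A(1)=A'$.

The frequencies of $A_i(t)$ are at most $4\sqrt2\pi\delta_i$ in absolute value. Those of $p(A(t))$ are therefore at most $4\sqrt2\pi\lambda$, where $\lambda$ is the minimum in the theorem. Fact 2.4 gives $\|p(A)-p(A')\|\le8\sqrt2\pi\lambda\le36\lambda$. Adding the two approximation errors finishes the proof. $\square$

## B Proofs for Section 5: Conditioning

### B.1 Proof of Proposition 5.1

We start with a basic property of the network.

**Lemma B.1.** *Suppose $F$ is defined at $(V_iU_i)_{i\le m}$. Given $b$ and $r$, exactly one $\xi=(b,f,z,y)\in\Lambda\otimes\mathbb C^d$ has $y_j=U_iz_j+r_j$ on the up edges and $y_j=V_iz_j+r_j$ on the down edges of each label $i$. If $r=0$, then $f=F((V_iU_i)_i)\,b$.*

*Proof.* We use induction on the formula. The input of a subformula $G$, together with $r$, determines all vectors inside it. Its output is $G$ times its input, plus a linear function of $r$. This is immediate for leaves, sums and products. At an inverse gate, we solve this relation for the child's input, which is possible because $G$ is invertible. $\square$

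Fix one tuple $A\in\mathcal P$ for now, and write $F$ for $F(A)$. By Lemma B.1, an element of $\Lambda\otimes\mathbb C^d$ is a linear function of $(b,r)$, where $r=y-Xz$.

**Step 1: a convex set that misses a cone.** Associate with $(b,r)$ the following quantities.

- The number $\|f-Fb\|^2-4\varepsilon^2\|b\|^2$.
- For each class, the Hermitian matrix $\big(\delta^2\langle z_j,z_{j'}\rangle-\langle r_j,r_{j'}\rangle\big)_{j,j'}$ indexed by its edges.
- Under (H1) only, the numbers $\langle z_k,r_j\rangle-\langle r_k,z_j\rangle$, where $j$ is an up edge and $k$ is a down edge with the same label.

Let $\mathcal C$ be the convex hull of these tuples of quantities over $\|b\|^2+\|r\|^2=1$. It is compact. The quantities add under direct sums, so each point of $\mathcal C$ comes from a unit pair $(b,r)$ for some $A\oplus\dots\oplus A\in\mathcal P$.

We claim that no point of $\mathcal C$ has the first quantity nonnegative, all the matrices PSD, and all the remaining numbers zero. Suppose that one does.

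By the PSD conditions, for each label there are matrices $E,E'$ of norm at most $\delta$ with $Ez_j=r_j$ on up edges and $E'z_k=r_k$ on down edges. Under (H2), this already makes $\xi$ an exact solution for an allowed tuple $\widetilde A$.

Under (H1), let $\Pi$ project onto the span of the up inputs $z_j$ of this label, and set
$$\widehat E=E\Pi+E'^*(I-\Pi).$$
Then $\|\widehat E\|\le2\delta$ and $\widehat Ez_j=r_j$. The third condition says that $\Pi E^*z_k=\Pi r_k$, so $\widehat E^*z_k=r_k$. Again $\xi$ is an exact solution for an allowed $\widetilde A$.

In both cases, Lemma B.1 gives $f=F(\widetilde A)b$, so $\|f-Fb\|\le\varepsilon\|b\|$. The first condition then forces $b=0$. Uniqueness in Lemma B.1 gives $\xi=0$, and hence $r=0$. This contradicts the normalization and proves the claim.

**Step 2: separation.** Strictly separate the compact convex set $\mathcal C$ from the closed cone just described. We get a linear functional that is negative on $\mathcal C$, with a nonnegative coefficient on the first quantity and PSD coefficients on the matrices. By compactness, we can perturb these coefficients to be positive and positive definite.

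Normalize the first coefficient to $1/(4\varepsilon^2)$, and factor the matrix coefficients. For all $(b,r)$ we obtain
$$\frac{\|f-Fb\|^2}{4\varepsilon^2}+\delta^2\|Sz\|^2+2\operatorname{Re}\langle Sr,GSz\rangle\le\|b\|^2+\|Sr\|^2.\tag{B.1}$$
Here $S$ is an invertible scalar matrix that does not mix classes. The scalar matrix $G$ only connects up edges with down edges of the same label. Under (H2), $G=0$.

**Step 3: modifying the network.** Let $\Theta=(I+G^*G)^{-1/2}$. It has norm at most $1$ and does not mix classes. Define
$$\hat z=\delta\,\Theta^{-1}Sz,\qquad\hat y=\delta(Sy-GSz),\qquad\hat r=\hat y-\Theta X\hat z=\delta(Sr-GSz).$$
Completing the square in (B.1), and using $\delta\le1$, gives
$$\frac{\|f-Fb\|^2}{4\varepsilon^2}+\|\hat z\|^2\le\|b\|^2+\frac{\|\hat r\|^2}{\delta^2}.\tag{B.2}$$

The map $(b,f,z,y)\mapsto(b,f,\hat z,\hat y)$ is invertible. It preserves types, because the output of an edge has the type of the input of an opposite edge with the same label. Let $\widehat\Lambda$ be the image of $\Lambda$, and let $P$ project onto $\widehat\Lambda^\perp$.

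*Proof of (i).* If $b=0$ and $\hat r=0$, then (B.2) gives $z=0$, so $r=0$. Thus the linear part of the affine map $r\mapsto\hat r$ is injective, and hence bijective. For each $b$, choose $r$ with $\hat r=0$.

The resulting $w_\star=(f,\hat z)$ solves $Mw=c$. By (B.2), $\|f-Fb\|\le2\varepsilon\|b\|$ and $\|\hat z\|\le\|b\|$. Under (H2) we have $r=0$, so $f=Fb$. In either case $\|w_\star\|\le4\|b\|$.

*Proof of (ii).* Given $w=(f,z)$, let $\eta=\|Mw\|$. Some $(b',f',z',y')\in\widehat\Lambda\otimes\mathbb C^d$ lies within $\eta$ of $(0,f,z,\Theta Xz)$. Then $\|b'\|\le\eta$ and $\|y'-\Theta Xz'\|\le2\eta$.

By (B.2), $\|z'\|\le3\eta/\delta$ and $\|f'-Fb'\|\le6\varepsilon\eta/\delta$. Since $\delta\le\varepsilon$, we get
$$\|f\|\le2\eta+6\varepsilon\eta/\delta\le8\varepsilon\eta/\delta,\qquad\|z\|\le4\eta/\delta.$$
As $\varepsilon\le2$, this also gives $\|w\|\le20\eta/\delta$.

**Step 4: one choice for the whole promise.** The admissible pairs $(P,\Theta)$ form a compact set. For each $A$, the pairs that satisfy (i) and (ii) form a closed subset, which we have shown to be nonempty. A pair that works for a direct sum works for each summand. So these subsets have the finite intersection property, and some pair works for all of $\mathcal P$. $\square$

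### B.2 Proof of Lemma 5.3

For square matrices $X,Y$, put
$$T(X,Y)=\begin{pmatrix}X^*\\I-XX^*\\YX^*\end{pmatrix},\qquad\text{so that}\qquad T^*T=I+X(X^*X+Y^*Y-I)X^*.$$
Suppose $T^*T$ is invertible. Let $Q$ project onto the range of $T$, and let $J$ be the inclusion of the first block. Then
$$J^*QJ=X^*(T^*T)^{-1}X=\Psi(X^*X,Y^*Y).$$
So this value of $\Psi$ is defined and lies between $0$ and $I$. The matrices $QJ$ and $(I-Q)J$ are factors of $\Psi$ and $I-\Psi$.

At $(C^{1/2},(I-C)^{1/2})$, the matrix $T$ is an isometry. Moving to $(\widetilde X,\widetilde Y)$ changes $T$ by $O(c_0\delta)$. For small $c_0$, it follows that $T^*T$ stays invertible and that $Q$ changes by at most $\delta$. $\square$

## C Proof of Lemma 5.2: The Solvers

### C.1 Deterministic

We have $\|M\|\le\sqrt2$. With $T_{2k+1}$ the Chebyshev polynomial, define a polynomial $\pi_k$ of degree $k$ by
$$\pi_k(2x^2)=(-1)^k\,\frac{T_{2k+1}(x)}{(2k+1)x}.$$
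Since $\pi_k(0)=1$, the function $p(t)=(1-\pi_k(t))/t$ is a polynomial. The vector $w=p(M^*M)M^*c$ satisfies
$$\|Mw-c\|=\|M\pi_k(M^*M)w_\star\|\le\frac{\sqrt2}{2k+1}\|w_\star\|.$$
Take $k=\lceil1/\eta\rceil$ and evaluate $p$ by Horner's rule.

### C.2 Stochastic

Let
$$K=\begin{pmatrix}0&M^*\\-M&0\end{pmatrix},\qquad\gamma=\max\{\eta,n^{\theta-1}\}.$$

**Solving $(\gamma I+K)v=h$.** Group the coordinates by type. The diagonal blocks of $K$ are $K_t\otimes I$, with $K_t$ skew-Hermitian. The only other nonzero blocks are $C_i\otimes X_i$, from type $0$ to type $i$, and their negative adjoints. All $K_t$ and $C_i$ have norm at most $1$.

Put $J_i=(\gamma I+K_i)^{-1}$ and $\Gamma_i=C_i^*J_iC_i$. For $h$ in implicit form, $v_i=J_i(h_i-C_iX_iv_0)$ is in implicit form too. Eliminating the $v_i$ leaves
$$Nv_0=h_0+\sum_iC_i^*J_iX_ih_i,\qquad N=(\gamma I+K_0)\otimes I+\sum_i\Gamma_i\otimes A_i.$$
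The right side can be computed in $O(n)$ steps.

Since $\operatorname{Re}J_i=\gamma J_i^*J_i$, we have $\operatorname{Re}\Gamma_i\succeq\gamma\Gamma_i^*\Gamma_i$ and $\|\Gamma_i\|\le1/\gamma$. Hence
$$\Phi(e):=\operatorname{Re}\langle e,Ne\rangle\ge\gamma\|e\|^2+\gamma\sum_i\langle e,(\Gamma_i^*\Gamma_i\otimes A_i)e\rangle.$$

Let $N_l$ be $N$ with each $A_i$ replaced by $A_{i,l}$, for a uniformly random $l$. Then $\mathbb E\|N_le\|^2\le\nu\,\Phi(e)$, with the following $\nu$.

- For PSD summands, $\mathbb EA_{i,l}^2\preceq O(1)A_i$, so $\nu=O(1/\gamma)$.
- In general, $\|N_l\|=O(1/\gamma)$, so $\nu=O(1/\gamma^3)$.

In both cases $\nu/\gamma=O(n)$.

An SVRG epoch computes one exact residual and then takes stochastic steps. With step size $\alpha=1/(8\nu)$, its error evolves as $e_{t+1}=e_t-\alpha(N_le_t-N_le_0+Ne_0)$. Conditioned on the past,
$$\mathbb E\|e_{t+1}\|^2\le\|e_t\|^2-\tfrac74\alpha\,\Phi(e_t)+\tfrac14\alpha\,\Phi(e_0).$$
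Sum this over $\lceil16\nu/\gamma\rceil$ steps, and use $\|e_0\|^2\le\Phi(e_0)/\gamma$ and the convexity of $\Phi$. The averaged iterate has expected $\Phi$ at most $\frac37\Phi(e_0)$.

So, starting from zero, $O(n\log\frac{2}{\gamma\beta})$ steps find $v$ with root mean square error $\beta\|h\|$.

**The outer loop.** Let $v^\circ$ solve $(\eta I+K)v^\circ=(0,-c)$. Its first block is $w^\circ=(M^*M+\eta^2I)^{-1}M^*c$, so
$$\|Mw^\circ-c\|\le\tfrac\eta2\|w_\star\|,\qquad\|v^\circ\|\le\sqrt2\,\|w_\star\|/\eta.$$
The iteration
$$v\leftarrow(\gamma I+K)^{-1}\big((\gamma-\eta)v+(0,-c)\big)$$
has fixed point $v^\circ$ and contracts by the factor $1-\eta/\gamma$. Run it from zero with $\beta=\eta^3/100$. The root mean square error $a_k$ satisfies
$$a_{k+1}\le\Big(1-\frac\eta\gamma\Big)a_k+\beta\big(\gamma a_k+3\|v^\circ\|\big)\le\Big(1-\frac{\eta}{2\gamma}\Big)a_k+3\beta\|v^\circ\|.$$
After $O(\frac\gamma\eta\log\frac2\eta)$ iterations we have $a_k\le\eta\|w_\star\|/4$, which gives the required residual. Since $n\gamma/\eta\le n+n^\theta/\eta$, the total cost is as claimed. $\square$

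## D Proofs for Section 6

### D.1 Proof of Corollary 6.1

Let $\mathcal S(a,c)$ be the set of matrices with $\operatorname{Re}G\succeq aI$ and $\operatorname{Re}G^{-1}\succeq I/c$. The second condition is equivalent to $\|G-\frac c2I\|\le\frac c2$. Hence sums add the parameters $(a,c)$, positive multiples scale them, and inversion replaces them by $(1/c,1/a)$. No gate increases the largest ratio $c/a$.

Take $\delta=1/(5\sqrt\kappa)$. A perturbed input in Theorem 4.2 equals $A_i^{1/2}(I+\Delta)A_i^{1/2}$ with $\|\Delta\|\le1/2$. So it lies in $\mathcal S(\frac1{2\kappa},\frac32)$.

It follows that $F$ is defined at all these tuples, with values in one set $\mathcal S(a,c)$ where $c/a\le3\kappa$. In particular $\|F(\widetilde A)\|\le c$ and $\|F(A)b\|\ge a\|b\|$. Apply Theorem 4.2 to $F/c$ with error $\varepsilon/(3\kappa)$. $\square$

### D.2 Proof of Corollary 6.2

We use two classical results.

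- Kato [24] showed that $\big\||G|-|H|\big\|\le\frac2\pi\|G-H\|\big(2+\ln\frac{\|G\|+\|H\|}{\|G-H\|}\big)$.
- Newman's approximation of $|x|$ [25] gives, for $k\ge5$, a rational function of degree $O(k)$ with no poles in $[0,1]$ that is within $3e^{-\sqrt k}$ of $\sqrt x$ there.

Scale the expression $F$ to have norm at most $1/2$ on $\mathcal B$. We have $A_i^{1/2}=|X|$ for every factor $X$ of $A_i$. Applying Kato's inequality gate by gate therefore gives $\omega(\delta)=\widetilde O(\delta)$.

Replace each square root by a rescaled Newman approximant with error $\varepsilon^2$ on a sufficiently large fixed interval. Remove adjoints by reversing products and conjugating scalars. The result is a formula $\widetilde F$ of size $\operatorname{polylog}(1/\varepsilon)$. It is defined on $\mathcal B$, because every approximant is evaluated at a bounded PSD matrix.

Kato's inequality also gives $\|\widetilde F-F\|=\widetilde O(\varepsilon^2)$ on $\mathcal B$. So for small $\varepsilon$, the formula $\widetilde F$ satisfies Theorem 4.1 with accuracy parameter $\varepsilon/4$ and $\delta=\varepsilon/\operatorname{polylog}(1/\varepsilon)$. $\square$

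### D.3 Proof of Corollary 6.3

The inputs are the joint covariance $\Sigma$ and the projector $\Pi$ onto the coordinates of the first view. Both are averages of $n$ PSD matrices of norm at most $1$, each applicable in time $O(d)$. Put
$$B=\Pi\Sigma\Pi+(I-\Pi)\Sigma(I-\Pi),\qquad H=B^{-1}(\Sigma-B).$$
The matrix $H$ is self-adjoint in the $B$-inner product. Its nonzero eigenvalues are $\pm\sigma_i$, with eigenvectors $(\pm\phi_i,\psi_i)$ [1, Lemma 2.3]. The desired projection is the first block of $(I+\operatorname{sign}(H-\tau I))(v,0)$.

**Reduction to resolvents.** We have
$$\operatorname{sign}(u)=\frac2\pi\int_{\mathbb R}e^\alpha\operatorname{Re}\frac1{u-\mathrm ie^\alpha}\,d\alpha,$$
and the integrand equals $\frac12\operatorname{sign}(u)\operatorname{sech}(\alpha-\ln|u|)$. By Poisson summation, the trapezoid rule with step $h$ has error $O(e^{-\pi^2/h})$. For $\gamma\le|u|\le2$, keeping only the nodes with $e^\alpha\in[\varepsilon\gamma,1/\varepsilon]$ adds error $O(\varepsilon)$.

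Now $(H-\zeta I)^{-1}=N^{-1}B$, where $N=\Sigma-(1+\zeta)B$. So it suffices to apply $N^{-1}$ for polylogarithmically many $\zeta=\tau+\mathrm it$, each with error $\operatorname{poly}(\varepsilon\gamma/\kappa')$.

**Stability.** Take the promise that $\Pi$ is a projector, $B\succeq I/\kappa'$, and $H$ has no eigenvalue in $(\tau-\gamma,\tau+\gamma)$. Under it, $B^{-1/2}NB^{-1/2}$ has smallest singular value at least $\max\{\gamma,t\}$.

The matrix $N$ is a combination, with coefficients $O(1+t)$, of three terms $Z^*Z$. Here $Z$ is $\Sigma^{1/2}$, $\Sigma^{1/2}\Pi$ or $\Sigma^{1/2}(I-\Pi)$, and in each case $\|ZB^{-1/2}\|\le\sqrt2$.

A perturbation as in Theorem 4.2 changes each $Z$ and $Z^*$ by $O(\delta)$. For $\delta\sqrt{\kappa'}\le1$, it therefore changes $B^{-1/2}NB^{-1/2}$ by $O((1+t)\delta\sqrt{\kappa'})$. Note that $(1+t)/\max\{\gamma,t\}\le2/\gamma$.

So for a small constant $c$, the constant-size formula $F=(c\gamma/\kappa')N^{-1}$ satisfies Theorem 4.2 with $\delta=c\gamma/\sqrt{\kappa'}$. Theorem 4.3 with $\theta=1/2$ gives the running time.

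**Explicit constants.** In each of the three terms, call an edge *early* if it is traversed before the down edge of $\Sigma$, and *late* otherwise. Apply scalar factors last. Let $S$ be diagonal, equal to $\kappa'^{-1/2}$ on early edges and $1$ on late edges.

Let $x$ be the output of the inverse gate. Early residuals enter the equation for $x$ through some $Z^*$, while late residuals enter with coefficient $O(1+t)$. Hence
$$\|B^{1/2}(x-N^{-1}b)\|=O(\sqrt{\kappa'}/\gamma)\,\|Sr\|,\qquad\|B^{1/2}N^{-1}b\|\le(\sqrt{\kappa'}/\gamma)\|b\|.$$
Early inputs have norm $O(\|x\|+\|r\|)$, and late inputs have norm $O(\|B^{1/2}x\|+\|r\|)$. So $\delta\|Sz\|$ and $\|f-Fb\|$ are both $O(c)(\|b\|+\|Sr\|)$.

For small $c$, this is (B.1) with $G=0$, for every input in the promise. Step 3 of Appendix B.1 then gives $P$ explicitly, with $\Theta=I$. $\square$
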